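\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\otacos}{\textsc{OTaCoS}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tmin}{t_{\min}}
\newcommand{\tmax}{t_{\max}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\clip}{clip}

\title{How Much Can an Optimistic Model Overestimate?\\
A Short Regret Proof for Time-adaptive Continuous-Time RL}
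\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In time-adaptive reinforcement learning (RL), an agent steers a stochastic differential equation by choosing a control together with the time for which it is held. Treven et al.\ (2024) bound the regret of their optimistic algorithm \otacos when interactions carry a cost and when their number is limited. We give a short proof of both bounds that compares entire rollouts. With interaction costs, we apply Pinsker's inequality once, which also improves the horizon factor from $T^{3/2}$ to $T$. With limited interactions, we rescale each holding interval to unit length, after which one stability estimate covers state, control, duration and noise. The proof needs no simulation lemma, no transportation inequality for diffusions and no lemma from an earlier regret analysis. We state the conditions that the original proof uses implicitly, and show by example that they cannot be dropped.
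\end{abstract}

\section{Introduction}

Many systems evolve continuously but can be inspected and adjusted only occasionally. A learning agent then has to decide when to return to the system as well as what to do. \citet{treven2024} cast this problem as a discrete-time Markov decision process (MDP) in which the holding time is part of the action. Their main theoretical result, Theorem~2, bounds the regret of the optimistic model-based algorithm \otacos in two settings.

Their proof passes through a long chain of results. For interaction costs, it telescopes value functions and applies a Gaussian comparison lemma of \citet{kakade2020} at every step. For a bounded number of interactions, it derives sub-Gaussianity of the noise from a transportation inequality on path space \citep{djellout2004,bobkov1999}, proves six coordinate-wise Lipschitz estimates, and leaves the propagation of errors to a lemma of \citet{curi2020}.

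Both bounds follow from one inequality: a plausible model overestimates the value of a policy by at most a multiple of the root mean square uncertainty along the \emph{true} rollout. We prove this inequality directly in each setting.

\paragraph{Contributions}
\begin{enumerate}
\item For interaction costs, we obtain the inequality from one relative entropy computation (Lemma~\ref{lem:ic}). The resulting bound is smaller than the original by a factor $\sqrt T$.
\item For a bounded number of interactions, we obtain it from a coupling on rescaled intervals and a scalar recursion (Lemmas~\ref{lem:step} and~\ref{lem:bi}). The argument allows input-dependent noise, and drifts and rewards of linear growth.
\item We deduce both regret bounds by a common summation, including the concentration step that a high-probability statement requires.
\end{enumerate}
The complete proof is in Appendix~\ref{app:theory}.

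\section{Problem statement}
\label{sec:problem}

The state $x(t)\in\cX\subset\R^{d}$ starts at $x_0$ and, under a control $u(t)\in\cU\subset\R^{d_u}$, follows the stochastic differential equation (SDE)
\begin{equation}
\label{eq:sde}
dx(t)=f^*(x(t),u(t))\,dt+g^*(x(t),u(t))\,dW_t,\qquad 0\le t\le T.
\end{equation}
Here $W$ is a standard Brownian motion, and reward accrues at rate $b^*(x(t),u(t))$. We use Euclidean and Frobenius norms; other norms change only constants.

An interaction is described by an input $z=(x,u,\tau)\in\cZ=\cX\times\cU\times[\tmin,\tmax]$, where $0<\tmin\le\tmax\le T$. Let $\Xi(z)$ be the random state reached from $x$ by holding $u$ for time $\tau$. The function to be learned is the mean flow $\Phi^*=(\Phi^*_f,\Phi^*_b)$, given by
\[
\Phi^*_f(z)=\E\,\Xi(z),\qquad \Phi^*_b(z)=\E\int_0^\tau b^*(\Xi(x,u,t),u)\,dt .
\]
At step $k$, a policy $\pi$ sees the state $x_k$ and the remaining time $t_k$, and returns $(u_k,\tau_k)$. We write $z_k=(x_k,u_k,\tau_k)$, with $t_0=T$ and $t_{k+1}=t_k-\tau_k$. The durations lie in $[\tmin,\tmax]$ and sum to $T$, so a rollout has $K\le T/\tmin$ steps.

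A model $\Phi=(\Phi_f,\Phi_b)$ replaces the mean flow and keeps the noise. Its rollout and value are
\[
x_{k+1}=\Phi_f(z_k)+w_k,\qquad
V_{\pi,\Phi}=\E\sum_{k<K}\bigl(\Phi_b(z_k)-c(x_k,u_k)\bigr),
\]
where, given the past, $w_k$ has the law of $\Xi(z_k)-\Phi_f^*(z_k)$. For $\Phi=\Phi^*$, this is the solution of \eqref{eq:sde} observed at the interaction times. As usual, all maps are measurable, rollouts stay in $\cX$, and the maxima defining the algorithm and the optimal policy are attained.

\paragraph{Interaction cost} Each step costs $c(x_k,u_k)$. Policies are $L_\pi$-Lipschitz functions of $(x_k,t_k)$, and $K$ may be random.

\paragraph{Bounded number of interactions} Here $c=0$ and $K$ is fixed. Policies may also depend on $k$, and are $L_\pi$-Lipschitz in $(x_k,t_k)$ for each $k$.

\section{Regret of \otacos via Comparison of Rollouts}
\label{sec:main}

Learning proceeds in episodes. Episode $n$ produces a dataset $\cD_n$ of inputs, next states and integrated rewards. From $\cD_1,\dots,\cD_n$ the learner computes an estimate $\mu_n$ of $\Phi^*$ and an uncertainty $\sigma_n$, both with values in $\R^{d+1}$.

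\begin{definition}[Plausible models and model complexity, \citealp{curi2020}]
Given a width $\beta_n$, let $\cM_n$ be the set of models $\Phi$ with $|\Phi_j(z)-\mu_{n,j}(z)|\le\beta_n\sigma_{n,j}(z)$ for all inputs $z$ and coordinates $j$. The model complexity is
\[
\cI_N=\sup_{\cD_1,\dots,\cD_N}\ \sum_{n=1}^N\sum_{z\in\cD_n}\norm{\sigma_{n-1}(z)}^2,
\]
where each dataset has at most as many points as an episode can have.
\end{definition}

Let $\cH$ be a fixed class containing $\Phi^*$, which records what the planner knows about the reward. In episode $n$, \otacos runs $\pi_n$, where
\begin{equation}
\label{eq:plan}
(\pi_n,\Phi_n)\in\operatorname*{arg\,max}_{\pi,\ \Phi\in\cM_{n-1}\cap\cH}V_{\pi,\Phi}.
\end{equation}
If no model is feasible, it runs any policy. The formulas of \citet{treven2024} score every model with the true reward, which is the case $\cH=\{\Phi:\Phi_b=\Phi_b^*\}$. We also allow a learned reward. With interaction costs we ask only that $0\le\Phi_b(z)\le B\tau$ on $\cH$, for the reward bound $B$ below. With a bounded number of interactions, $\cH$ is arbitrary. The regret against an optimal policy $\pi^*$ is
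\[
R_N=\sum_{n=1}^N\bigl(V_{\pi^*,\Phi^*}-V_{\pi_n,\Phi^*}\bigr).
\]

In the following assumptions, all Lipschitz constants are positive. A dagger marks a condition that the original proof uses but the original statement does not list.

\begin{assumption}[Dynamics]
\label{as:dyn}
The maps $f^*$ and $g^*$ are Lipschitz with constants $L_f$ and $L_g$, and $\norm{g^*}\le A$.
\end{assumption}

\begin{assumption}[Interaction cost setting]
\label{as:ic}
We have $0\le b^*\le B$ and $0\le c\le C$. The noise at input $z$ has law $\mathcal N(0,\varsigma(z)^2I)$, with $\varsigma(z)\ge\varsigma>0$ $(\dagger)$.
\end{assumption}

\begin{assumption}[Bounded number of interactions setting]
\label{as:bi}
The reward $b^*$ is $L_b$-Lipschitz. Each $\sigma_n$ is $L_\sigma$-Lipschitz $(\dagger)$. With $\rho(x)=1+\norm{x-x_0}$, both $\norm{f^*(x,u)}$ and $|b^*(x,u)|$ are at most $F\rho(x)$ $(\dagger)$.
\end{assumption}

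\begin{assumption}[Calibration]
\label{as:cal}
For each $\delta\in(0,1)$ there is a positive nondecreasing sequence $\beta_n(\delta)$ for which the event $\{\Phi^*\in\cM_n\text{ for all }n\}$ has probability at least $1-\delta$.
\end{assumption}

We normalize $\beta_0\ge1$. This moves a constant factor between $\beta_n$ and $\sigma_n$ and leaves $\cM_n$ unchanged.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{as:dyn} and~\ref{as:cal} hold, and run \otacos with $\beta_n=\beta_n(\delta/2)$. For each $N$, with probability at least $1-\delta$,
\[
R_N\le\Gamma(\beta_{N-1})\sqrt{2\log(2e/\delta)\,N\,\cI_N},
\]
where $\Gamma$ is as follows.
\begin{enumerate}
\item[(i)] With interaction costs, under Assumption~\ref{as:ic},
\[
\Gamma(\beta)=\beta\left[\frac{T}{\varsigma}\Bigl(B+\frac{C}{\tmin}\Bigr)+2\sqrt{\frac{T}{\tmin}}\,\right].
\]
\item[(ii)] With $K$ interactions, under Assumption~\ref{as:bi},
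\[
\Gamma(\beta)=2\sqrt K\,\beta^K e^{D(L_f+L_g^2)TK},
\]
where $D$ depends only on $A$, $F$, $\tmin$ and the Lipschitz constants.
\end{enumerate}
If the $\sigma_n$ are uniformly bounded, one may instead take $\beta_n=\beta_n(\delta)$. Then, with probability at least $1-\delta$, we have $R_N=\cO(\Gamma(\beta_{N-1})\sqrt{N\cI_N})$ for all $N$ at once, with a constant that may depend on the run.
\end{theorem}

Since $T\ge\tmin$, the theorem implies both rates of \citet[Theorem~2]{treven2024}:
\[
\cO\bigl(\beta_{N-1}T^{3/2}\sqrt{N\cI_N}\bigr)
\qquad\text{and}\qquad
\cO\bigl(\beta_{N-1}^K K e^{D(L_f+L_g^2)(1+L_\pi)TK}\sqrt{N\cI_N}\bigr).
\]
Their second $\cO$ hides factors exponential in $K$, such as the $L_\sigma^{K-1}$ shown in their appendix. We have put all such factors into $D$. If they are left in the prefactor, then \eqref{eq:const} below gives $D=4$.

\paragraph{Are the marked conditions new assumptions?}
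No. The bounds in the appendix of \citet{treven2024} contain the inverse noise level and $L_\sigma$. Their Lipschitz estimates in time use global bounds on $f^*$ and $b^*$. Our growth condition is weaker, and holds automatically when $\cU$ is bounded. Appendix~\ref{app:examples} shows that the theorem becomes false if any one of the three conditions is removed. Likewise, their definition of $\cI_N$ is printed with $\sigma_n$, but their proof uses $\sigma_{n-1}$, as does the definition of \citet{curi2020} that they cite.

\paragraph{Why is the confidence level split?}
The regret of an episode is controlled by its \emph{expected} uncertainty given the past, whereas $\cI_N$ bounds the \emph{realized} uncertainties. The original proof identifies the two. We spend probability $\delta/2$ to pass between them. Appendix~\ref{app:examples} shows that a deterministic constant must grow like $\sqrt{\log(1/\delta)}$, even if calibration never fails.

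\section{Related Work}

The setting, the algorithm and the two rates are due to \citet{treven2024}. We know of no other proof of their theorem. The closest argument to our part (ii) is that of \citet{curi2020}, from whom we take the idea of moving $\sigma_n$ from the imagined rollout to the true one by Lipschitz continuity. Their analysis is formulated for additive i.i.d.\ noise, which cancels between two rollouts. The noise of an SDE depends on the input, at least through the duration, and Lemma~\ref{lem:step} accounts for this.

\paragraph{Change of measure in RL}
Gaussian noise is commonly exploited one step at a time, after a simulation lemma \citep{kakade2020,sukhija2025}. \citet{flynn2026} simplify that step with Pinsker's inequality in an analysis of posterior sampling. Comparing the laws of whole trajectories is also an established technique; see \citet{foster2021}. Our part (i) applies it to \otacos, where it handles the random number of steps at no extra cost. The supermartingale in Appendix~\ref{app:sum} is the usual one behind multiplicative Chernoff bounds.

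\paragraph{Continuous-time RL}
Gr\"onwall estimates underlie the regret bounds of \citet{treven2023} for ordinary differential equations. \citet{zhao2025} combine them with a synchronous coupling and It\^o's formula when learning the drift of an SDE. There, both processes run on the same clock, whereas our two rollouts choose different durations. We align them by mapping each interval to $[0,1]$, a classical device in optimal control with free switching times \citep{lee1997}. The more recent guarantees of \citet{iten2025} and \citet{blanchet2026} concern other algorithms and models.

\section{Conclusion and discussion}

Both regret bounds for \otacos follow from a direct comparison of the true and the optimistic rollout. Under Gaussian noise we compare their laws, and under Lipschitz uncertainty we couple their paths. The tools are standard, and the saving comes from applying them to whole rollouts and to the random flow itself. The second bound is still exponential in $K$, and we have not optimized $D$. As in the original result, the regret is sublinear only when $\beta_N$ and $\cI_N$ grow slowly enough.

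\newpage
\appendix

\section{Extended Theory}
\label{app:theory}

We bound the error in value for each setting, and then sum over episodes. In the first two subsections, fix a policy $\pi$, a width $\beta\ge1$, an uncertainty $\sigma=\sigma_n$ and a model $\Phi\in\cH$ such that
\begin{equation}
\label{eq:close}
\norm{\Phi(z)-\Phi^*(z)}\le2\beta\norm{\sigma(z)}\qquad\text{for all }z\in\cZ.
\end{equation}
Let $S=\sum_{k<K}\norm{\sigma(z_k)}^2$, evaluated along the true rollout of $\pi$.

\subsection{Interaction cost setting}

\begin{lemma}[Per episode bound]
\label{lem:ic}
In the setting of Theorem~\ref{thm:main}(i), $V_{\pi,\Phi}-V_{\pi,\Phi^*}\le\Gamma(\beta)\sqrt{\E S}$.
\end{lemma}

\begin{proof}
Let $P$ and $\hat P$ be the laws of the rollout under $\Phi^*$ and $\Phi$, padded to a fixed length with a dummy state. Given the same history, their next states are Gaussians with the same covariance. Pinsker's inequality, the chain rule for relative entropy and \eqref{eq:close} give
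\[
\mathrm{TV}(P,\hat P)^2\le\frac12\,\mathrm{KL}(P\,\|\,\hat P)
=\E_P\sum_{k<K}\frac{\norm{\Phi_f(z_k)-\Phi_f^*(z_k)}^2}{4\varsigma(z_k)^2}
\le\frac{\beta^2\,\E S}{\varsigma^2}.
\]
The model's return $J=\sum_{k<K}(\Phi_b(z_k)-c(x_k,u_k))$ lies in $[-CT/\tmin,BT]$. Hence
\begin{align*}
V_{\pi,\Phi}-V_{\pi,\Phi^*}
&=\bigl(\E_{\hat P}J-\E_PJ\bigr)+\E_P\sum_{k<K}(\Phi_b-\Phi_b^*)(z_k)\\
&\le T\Bigl(B+\frac C{\tmin}\Bigr)\mathrm{TV}(P,\hat P)+2\beta\sqrt{\frac{T}{\tmin}\,\E S},
\end{align*}
where the last term uses \eqref{eq:close}, Cauchy--Schwarz and $K\le T/\tmin$.
\end{proof}

\subsection{Bounded number of interactions}

Write $\lambda=L_f+L_g^2$. We first record the usual moment bound. Let $x(\cdot)$ solve \eqref{eq:sde} from a point $x$ under any adapted control, and let $Y_t=\int_0^tg^*\,dW$. Since $\norm{f^*}\le F+L_f\rho$, Gr\"onwall's inequality gives
\[
\sup_{t\le T}\rho(x(t))\le e^{L_fT}\Bigl(\rho(x)+FT+\sup_{t\le T}\norm{Y_t}\Bigr).
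\]
For an integrand of norm at most $A$ and $p\ge2$, the maximal inequality for It\^o integrals bounds the $L^p$ norm of $\sup_{t\le T}\norm{Y_t}$ by $pA\sqrt T$ \citep[Section~1.7]{mao2007}. Therefore
\begin{equation}
\label{eq:moment}
\Bigl\lVert\sup_{t\le T}\rho(x(t))\Bigr\rVert_{L^{2K}}\le M\rho(x),
\qquad M=e^{L_fT}\bigl(1+FT+2KA\sqrt T\bigr).
\end{equation}

\subsubsection{Stability of one interaction}

For $z=(x,u,\tau)\in\cZ$, let $X^z$ solve
\[
dX_s=\tau f^*(X_s,u)\,ds+\sqrt\tau\,g^*(X_s,u)\,dW_s,\qquad X_0=x,\quad 0\le s\le1,
\]
with the same Brownian motion for all $z$. By Brownian scaling, $(X^z_s)_s$ has the law of $(\Xi(x,u,\tau s))_s$. The duration is now only a coefficient. The random map
\[
G(z)=\bigl(X_1^z,\ \Phi_b^*(z),\ -\tau\bigr)
\]
returns the next state, the mean reward and the change in remaining time.

\begin{lemma}[Stability]
\label{lem:step}
Let $Q=2e^{\lambda T}(1+FM+A/\sqrt{\tmin})$ and $L=(2+TL_b)Q$. For all $z=(x,u,\tau)$ and $z'=(x',u',\tau')$ in $\cZ$,
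\[
\norm{G(z)-G(z')}_{L^2}\le L\rho(x)\norm{z-z'}.
\]
\end{lemma}

\begin{proof}
Put $\varepsilon=\norm{z-z'}$ and $q_s=\norm{(X^z_s,u)-(X^{z'}_s,u')}$, so that $q_0\le\varepsilon$. The two drifts differ by at most $TL_fq_s+\varepsilon F\rho(X^z_s)$. The two diffusion coefficients differ by at most $\sqrt TL_gq_s+\varepsilon A/(2\sqrt{\tmin})$. Apply It\^o's formula to $q_s^2$. The stochastic integral has mean zero, by \eqref{eq:moment} and the bound on $g^*$. Using \eqref{eq:moment} again,
\begin{align*}
\frac{d}{ds}\E q_s^2
&\le\E\Bigl[2q_s\bigl(TL_fq_s+\varepsilon F\rho(X_s^z)\bigr)+2TL_g^2q_s^2+\frac{\varepsilon^2A^2}{2\tmin}\Bigr]\\
&\le(2\lambda T+1)\,\E q_s^2+\varepsilon^2\Bigl(F^2M^2\rho(x)^2+\frac{A^2}{\tmin}\Bigr).
\end{align*}
Gr\"onwall's inequality yields $\norm{q_s}_{L^2}\le Q\rho(x)\varepsilon$ for $s\le1$. Since $\Phi_b^*(z)=\tau\int_0^1\E\, b^*(X^z_s,u)\,ds$, we also get
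\[
|\Phi_b^*(z)-\Phi_b^*(z')|\le\int_0^1\E\bigl[\varepsilon F\rho(X^z_s)+TL_bq_s\bigr]ds\le(FM+TL_bQ)\rho(x)\varepsilon.
\]
Add the bounds for the three components of $G$ and use $1+FM\le Q$.
\end{proof}

\subsubsection{Comparison of the two rollouts}

\begin{lemma}[Per episode bound]
\label{lem:bi}
In the setting of Theorem~\ref{thm:main}(ii), $V_{\pi,\Phi}-V_{\pi,\Phi^*}\le\Gamma(\beta)\sqrt{\E S}$.
\end{lemma}

\begin{proof}
Let $\xi_k=(x_k,a_k,t_k)$, where $a_k$ is the sum of the mean rewards before step $k$. Hats denote the same quantities under $\Phi$. Take independent copies $G_0,\dots,G_{K-1}$ of $G$, and generate both rollouts from $(x_0,0,T)$ by
\begin{align*}
\xi_{k+1}&=(0,a_k,t_k)+G_k(z_k),\\
\hat\xi_{k+1}&=(0,\hat a_k,\hat t_k)+G_k(\hat z_k)+\bigl((\Phi-\Phi^*)(\hat z_k),0\bigr).
\end{align*}
Each has the law prescribed in Section~\ref{sec:problem}. With $\Delta_k=\norm{\hat\xi_k-\xi_k}$, the difference in value is thus $\E[\hat a_K-a_K]\le\E\Delta_K$.

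The policy is Lipschitz, so $\norm{\hat z_k-z_k}\le(1+L_\pi)\Delta_k$. By \eqref{eq:close}, the model error at $\hat z_k$ is at most $2\beta\norm{\sigma(z_k)}+2\beta L_\sigma\norm{\hat z_k-z_k}$. Let $\cF_k$ be generated by $G_0,\dots,G_{k-1}$, and set $\Lambda=1+(1+L_\pi)(L+2L_\sigma)$. Since $\beta,\rho\ge1$, Lemma~\ref{lem:step} and the triangle inequality give
\[
\E[\Delta_{k+1}^2\mid\cF_k]^{1/2}\le\beta\Lambda\,\rho(x_k)\,\Delta_k+2\beta\norm{\sigma(z_k)}.
\]
To remove the factor $\rho(x_k)$, put $H_k=\prod_{j<k}\rho(x_j)$ and $d_k=\norm{\Delta_k/H_k}_{L^2}$. Divide by $H_{k+1}$, which is $\cF_k$-measurable and at least $1$, and take $L^2$ norms:
\[
d_{k+1}\le\beta\Lambda\,d_k+2\beta\norm{\sigma(z_k)}_{L^2},\qquad d_0=0.
\]
It follows that $d_K\le2(\beta\Lambda)^K\sum_{k<K}\norm{\sigma(z_k)}_{L^2}\le2(\beta\Lambda)^K\sqrt{K\,\E S}$. The $x_j$ are distributed as samples of a true path started at $x_0$, so \eqref{eq:moment} gives $\norm{H_K}_{L^2}\le M^K$. By Cauchy--Schwarz,
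\[
\E\Delta_K\le\norm{H_K}_{L^2}\,d_K\le2\sqrt K\,(\beta\Lambda M)^K\sqrt{\E S}.
\]
Finally, the definitions of the constants and $K\le T/\tmin$ show that
\begin{equation}
\label{eq:const}
\Lambda M\le\kappa(1+T)^4e^{3\lambda T},
\end{equation}
where $\kappa\ge1$ depends only on $A,F,\tmin,L_b,L_\pi,L_\sigma$. Since $T\ge\tmin$, this is at most $e^{D\lambda T}$ for $D=3+(4+\tmin^{-1}\log\kappa)/\lambda$.
\end{proof}

\subsection{Regret bound}
\label{app:sum}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S_n=\sum_{z\in\cD_n}\norm{\sigma_{n-1}(z)}^2$, and let $m_n$ be its conditional mean given everything before the rollout of episode $n$. On the calibration event, $\Phi^*$ is feasible in \eqref{eq:plan}, so $V_{\pi^*,\Phi^*}\le V_{\pi_n,\Phi_n}$. Both $\Phi_n$ and $\Phi^*$ lie in $\cM_{n-1}$, so \eqref{eq:close} holds with $\beta_{n-1}$ and $\sigma_{n-1}$. Lemma~\ref{lem:ic} or Lemma~\ref{lem:bi} then gives, for all $N$,
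\begin{equation}
\label{eq:sum}
R_N\le\sum_{n=1}^N\Gamma(\beta_{n-1})\sqrt{m_n}\le\Gamma(\beta_{N-1})\Bigl(N\sum_{n=1}^Nm_n\Bigr)^{1/2}.
\end{equation}

It remains to bound $\sum_n m_n$. By definition $\sum_{n\le N}S_n\le\cI_N$, and we may assume $0<\cI_N<\infty$. Let $h>0$ be a constant bounding the $S_n$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the conditional mean of $e^{-S_n/h}$ is at most $e^{-m_n/(2h)}$. Hence $Z_j=\exp\bigl(\sum_{n\le j}(m_n/2-S_n)/h\bigr)$ is a supermartingale with $Z_0=1$, and
\[
\sum_{n=1}^Nm_n\le2\cI_N+2h\log Z_N.
\]
For fixed $N$, take $h=\cI_N$. Markov's inequality gives $Z_N\le2/\delta$ with probability at least $1-\delta/2$. A union bound with the calibration event and \eqref{eq:sum} prove the first claim.

If the $\sigma_n$ are uniformly bounded, one $h$ serves for all $n$. A nonnegative supermartingale is almost surely bounded, and $\cI_N$ is nondecreasing. So $\sum_{n\le N}m_n=\cO(\cI_N)$ almost surely, and \eqref{eq:sum} proves the last claim.
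\end{proof}

\section{Additional Examples}
\label{app:examples}

These examples justify the conventions of Section~\ref{sec:main}; the proof does not use them. In each, $\mu_n=\Phi^*$ and $\beta_n=1$, so calibration never fails. Only one state coordinate has nonzero uncertainty. We write $\varepsilon_n=2^{-n-1}$ for $n\ge0$, and $\clip_J$ for the projection onto an interval $J$.

\paragraph{Can the noise floor or the Lipschitz condition on $\sigma_n$ be dropped?}
Take $\cX=\R$, $x_0=0$, $\cU=[0,1]$, $f^*=g^*=0$, unit durations, $T=K=3$ and $L_\pi=1$. Let $b^*=1-u+2\min(|x|,1)$. A constant interaction cost shifts all values equally, so we ignore it. Let $\sigma_n$ equal $1$ if $x\ne0$, equal $\varepsilon_n$ if $(x,u)=(0,1)$, and vanish otherwise. Once the data contain an input with $x\ne0$, set $\sigma_n\equiv0$. Then $\cI_N\le4$.

The true state never leaves $0$. A policy with $u_0\ne1$ has optimistic value at most $3$. The controls $(1,0,0)$ have optimistic value above $4$, through the imagined states $0,\varepsilon_n,1+\varepsilon_n$. So \otacos always plays $u_0=1$, and $R_N\ge N$. Thus part (i) fails without the noise floor, and part (ii) fails without the Lipschitz condition.

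\paragraph{Can the growth condition be dropped?}
Take $\cU=\R$ and a state $(p,y)$ started at $0$, with $\dot p=u$ and $\dot y=1$. Let $T=K=4$, $[\tmin,\tmax]=[1/2,3/2]$, $L_\pi=1$ and $b^*=-\min(|p|,(y-3)_+)$. The optimal value is $0$. Give $y$ the constant uncertainty $\varepsilon=\varepsilon_n$, so that $\cI_N\le4/3$.

Consider the policy with controls $0,1/\varepsilon,-1/\varepsilon,0$ and durations $1,1+\theta,1-\theta,1$, where $\theta=\clip_{[0,\varepsilon]}(y_1-1+\varepsilon)$. It is admissible, because the third duration equals $\clip_{[1/2,3/2]}(t_2-1)$. In the model that lowers $y$ by $\varepsilon$ at each step, $\theta=0$ and $p_3=0$. Its value there is $0$, so it solves \eqref{eq:plan}. In the true system, $\theta=\varepsilon$ and $p_3=2$, and its value is $-1/2$. This valid run of \otacos has $R_N=N/2$.

\paragraph{Can the constant be independent of $\delta$?}
Take a state $(p,y)$ started at $0$, with $dp=dW$ and $dy=0$. Let $\cU=[0,1]$, $b^*=y-u/10$ and $T=K=3$, with unit durations and open-loop policies. Give $y$ the uncertainty $u\clip_{[0,1]}(p)$ until the data contain an input with $p>0$, and zero afterwards. Then $\cI_N\le3$.

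Until that happens, the optimistic value is $u_1\E\clip_{[0,1]}(W_1)-(u_0+u_1+u_2)/10$. Since $\E\clip_{[0,1]}(W_1)\ge\Pr(W_1\ge1)>1/10$, the algorithm plays $(0,1,0)$ and loses $1/10$. In each episode, the first two Brownian increments are both negative with probability $1/4$, and then the uncertainty is unchanged. Hence $R_N=N/10$ with probability at least $4^{-N}$. A bound $c(\delta)\sqrt{N\cI_N}$ that holds with probability $1-\delta$ therefore needs $c(\delta)\ge\sqrt{N/300}$ whenever $\delta<4^{-N}$. This forces $c(\delta)=\Omega(\sqrt{\log(1/\delta)})$.

\end{document}
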